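# A Short Proof That Clusters Are the Valleys of Prim's Order

Claude

*Autonomous unpublished manuscript*

Olman, Xu and Xu characterized the clusters of a finite data set as certain substrings of the order in which Prim's algorithm selects the points. These are the substrings that form a subtree of the minimum spanning tree (MST) and whose two boundary edges are longer than all edges of that subtree. We give a three-paragraph proof. One inequality shows both that a cluster is a substring and that its boundary edges are long. No earlier theorem is used, not even the minimality of Prim's tree. The proof holds for any symmetric real distances. Ties are allowed when "the closest point" in the definition of a cluster means every closest point. We take the right-boundary edge to be the next edge selected or, with the same effect, the next one touching the substring. An example shows that it cannot be required to touch the substring's last point, as the original wording has it.

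## 1 Introduction

Finding dense groups in a noisy background is a recurring task in data analysis. Motivated by the search for regulatory binding sites, Olman, Xu and Xu [1] defined a cluster by a nearest-neighbor condition and showed how to find all clusters from one execution of Prim's algorithm [2]. Their main result, Theorem 4 of [1], decides which substrings of the selection order are clusters. Their Theorem 3 says that every cluster is such a substring.

Their proof has four stages. Clusters are subtrees of the MST, by an earlier paper [3]. The definition of a cluster is equivalent to a second one, based on greedy growth. These two facts show that clusters are substrings, and the boundary condition is deduced last.

Related results are known in other terms. Gower and Ross [4] connected MSTs with single linkage clustering. Zahn [5] considered the sets satisfying inequality (1) below and showed that they are subtrees of every MST. Reading clusters as valleys of a plot is the idea of OPTICS [6]. The relation between Prim's order and single linkage was studied by Havens et al. [7] and by Müllner [8]. Closest to our subject are two later papers. Broutin and Marckert [9] showed, for distinct distances, that the components formed by the edges below any threshold are intervals of Prim's order. Zhu and Stuetzle [10] obtained the intervals by recursively removing a longest MST edge.

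Our contribution is a shorter proof of Theorems 3 and 4 of [1] together. As in [1], we look at the edge by which the algorithm enters a cluster and the edge by which it next selects an outside point. We observe that both are at least as long as the distance from the cluster to the remaining data, whereas every edge selected while the cluster is unfinished is shorter than that distance. This settles contiguity and the boundary condition at once. The subtree property then follows, instead of being needed first.

One phrase in the definition of the right-boundary edge in [1] must be corrected for the theorem to be true. Section 3 gives the counterexample and also proves the version that the argument in [1] actually uses.

## 2 Prim's Order *versus* Clusters

Let $D$ be a set of $n\ge1$ points. Any two distinct points $u,v$ are joined by an edge of real *length* $\rho(u,v)=\rho(v,u)$. Lengths may coincide, and no triangle inequality is assumed. For disjoint sets $A,B$, let $\rho(A,B)$ be the least length of an edge between them, or $\infty$ if there is no such edge. An edge *leaves* $C$ if exactly one of its ends is in $C$. We write
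$$\delta(C)=\rho(C,D-C).$$
A *split* of $C$ is a partition of $C$ into two non-empty sets.

**Definition 1** [1]: A non-empty set $C\subseteq D$ is a **cluster** if, for every split $(A,B)$ of $C$, every point of $D-A$ closest to $A$ lies in $B$. □

The words "every point" matter only when there are ties, and they cannot be weakened to "some point". Otherwise all pairs among three equidistant points would be clusters, and no order would make them all substrings.

Definition 1 says that $\rho(A,B)<\rho(A,D-C)$ for every split. Applying it to both $(A,B)$ and $(B,A)$, we see that $C$ is a cluster if and only if
$$\rho(A,B)<\delta(C)\quad\text{for every split }(A,B)\text{ of }C. \tag{1}$$

Prim's algorithm starts at any point $d_1$. For $k=1,\dots,n-1$, it selects a shortest edge $e_k$ leaving $\{d_1,\dots,d_k\}$, breaking ties arbitrarily, and calls its new end $d_{k+1}$. We fix one execution. The edges $e_k$ form a tree $T$, and the string $d_1\dots d_n$ is the *linear representation* of [1].

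Let $h_k$ be the length of $e_k$, and put $h_0=h_n=\infty$. *Gap* $k$ is the position in the string just after its first $k$ points. An edge *crosses* a gap if its ends lie on opposite sides of it. The selection rule says:
$$\text{every edge crossing gap }k\text{ has length at least }h_k. \tag{2}$$

**Definition 2:** For $0\le i<j\le n$, let $S(i,j)=\{d_{i+1},\dots,d_j\}$ be the substring between gaps $i$ and $j$. Its **boundary edges** are $e_i$ and $e_j$, a missing one being counted as infinitely long. It is a **valley** if $h_k<\min(h_i,h_j)$ whenever $i<k<j$. □

## 3 Valleys *versus* Cluster Identification

In the following theorem, the equivalence of (i) and (iii) comprises Theorems 3 and 4 of [1].

**Theorem 1:** For a non-empty set $C\subseteq D$, the following are equivalent.

(i) $C$ is a cluster.

(ii) $C$ is a valley $S(i,j)$.

(iii) $C$ is a substring $S(i,j)$, its points form a subtree of $T$, and all edges of this subtree are shorter than $\min(h_i,h_j)$.

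**Proof:** (i) ⇒ (ii). Let $S(i,j)$ be the leftmost maximal substring contained in $C$. If $i>0$, then $e_i$ leaves $C$, so $h_i\ge\delta(C)$. If $j<n$, then $e_j$ joins $d_{j+1}\notin C$ to a point in or before $S(i,j)$. It therefore leaves $C$ or crosses gap $i$, and in either case $h_j\ge\delta(C)$. The bounds are trivial for $i=0$ and $j=n$. Now any gap $k$ with points of $C$ on both sides defines a split $(A,B)$ of $C$, so (2) and (1) give
$$h_k\le\rho(A,B)<\delta(C)\le\min(h_i,h_j). \tag{3}$$
This is impossible for $k=j$, so $C=S(i,j)$. It applies whenever $i<k<j$, so $C$ is a valley.

(ii) ⇒ (iii). For $i<k<j$, the edge $e_k$ is too short to cross gap $i$, so it joins $d_{k+1}$ to an earlier point of $C$. These edges thus connect every point of $C$ to $d_{i+1}$. They form the required subtree, and each is shorter than $\min(h_i,h_j)$.

(iii) ⇒ (i). An edge leaving $C$ crosses gap $i$ or gap $j$, so $\delta(C)\ge\min(h_i,h_j)$. The two parts of any split of $C$ are joined by an edge of the subtree, which is shorter than this minimum. Hence (1) holds. □

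This completes the proof of the main result. The rest of the section checks it against the conventions of [1].

The text of [1] defines the right-boundary edge of $S(i,j)$ as the first later edge incident with the *last point* $d_j$. Taken literally, this makes the "if" half of the theorem false. Consider the points
$$d_1=(-4,0),\quad d_2=(0,0),\quad d_3=(1,0),\quad d_4=(0,2),\quad d_5=(7,0),$$
whose Euclidean distances are all distinct. From $d_1$, the algorithm selects $d_1d_2$, $d_2d_3$, $d_2d_4$ and $d_3d_5$, of lengths $4,1,2,6$. The substring $\{d_1,d_2,d_3\}$ forms a subtree with lengths $4$ and $1$, and its literal boundary lengths are $\infty$ and $6$. Yet it is not a cluster, since the point closest to $\{d_2,d_3\}$ is $d_4$. The "only if" half does hold literally, by Theorem 1, because a later edge incident with $d_j$ crosses gap $j$.

The proof in [1] treats the right-boundary edge as the first later edge incident with *any* point of the substring. The next result covers this reading. It also covers the other MSTs that may exist when there are ties.

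**Theorem 2:** Theorem 1 remains true after either or both of the following changes to (iii).

(a) The length $h_j$ is replaced by the length $r$ of the first edge among $e_j,\dots,e_{n-1}$ having an end in $C$, where $r=\infty$ if there is none.

(b) The subtree is taken in an arbitrary MST $T'$ of $D$, the boundary lengths still coming from the fixed execution.

**Proof:** (a) If $j=n$ or $e_j$ has an end in $C$, then $r=h_j$. Otherwise $e_j$ crosses gap $i$, and every later edge with an end in $C$ crosses gap $j$, so $h_i\le h_j\le r$. In all cases $\min(h_i,r)=\min(h_i,h_j)$.

(b) The proof of (iii) ⇒ (i) works for any tree. For the converse we use the usual exchange argument. Let $C=S(i,j)$ be a cluster, and let $f$ be an edge on the path in $T'$ between two points of $C$. Deleting $f$ splits $C$, so by (1) an edge shorter than $\delta(C)$ reconnects the tree. By the minimality of $T'$, the edge $f$ is also shorter than $\delta(C)$. No such path can therefore leave $C$. Thus $C$ forms a subtree of $T'$ with all edges shorter than $\delta(C)$, and we have already shown that $\delta(C)\le\min(h_i,h_j)$. □

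## 4 Applications

The other structural results of [1] now follow from the main one. Their Theorem 1, that a cluster is a subtree of any MST, is contained in Theorem 2(b). Their Theorem 2 and their corollary take the following forms.

**Corollary 1:** A non-empty set $C$ is a cluster if and only if every execution of Prim's algorithm started in $C$ selects all of $C$ before any other point.

**Proof:** A cluster containing $d_1$ is a substring, and hence a prefix. For the converse we may assume $C\ne D$, since $D$ is a cluster. Let $uv$ be a shortest edge leaving $C$, with $u\in C$, and start the algorithm at $u$. Then $C=S(0,j)$ for some $j$, and $h_j=\rho(u,v)$. For $0<k<j$, the edge $uv$ crosses gap $k$, so $h_k\le h_j$. Equality would allow an execution to select $v$ before finishing $C$. Hence $C$ is a valley. □

**Corollary 2:** Any two clusters are disjoint or nested.

**Proof:** Otherwise they are valleys $S(i,j)$ and $S(i',j')$ with $i<i'<j<j'$. The first gives $h_{i'}<h_j$, and the second gives $h_j<h_{i'}$. □

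Condition (ii) also shows that the cluster identification procedure of [1] needs no subtree test. It is enough to compare the numbers $h_k$.

## 5 Discussion

The proof of Theorem 1 rests only on (1), which restates the definition of a cluster, and on the selection rule. The saving comes from using the gaps of the string as the splits in (1). Inequality (3) then does the work that [1] divides among the subtree theorem, the second definition, the contiguity theorem and the boundary argument.

The later approaches also need steps that are absent here. Zhu and Stuetzle [10] first transfer Prim's order from the graph to its MST, then recurse on subtrees, and treat ties by a separate argument. Müllner [8] argues by induction on dendrograms. To start from the contiguity of single linkage clusters [7] or of threshold components [9], one must prove that contiguity, identify those sets with the clusters of Definition 1, and then establish the boundary and subtree conditions. For [7] and [9], this comparison concerns what their results supply, not the details of their proofs. The extra steps are elementary, so the gain over that route is smaller than the gain over [1]. The present proof nevertheless reaches the whole equivalence without threshold graphs, dendrograms, recursion or a special case for ties.
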